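# Randomized sample quantiles for convex programs with arbitrarily many separable chance constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A separable chance constraint can be enforced by tightening it with one number computed in advance from its own samples. We ask how many samples this takes if the solution must be reliably feasible for every convex program in $d\ge2$ variables whose all-sample approximations are feasible, however many constraints it has. Fix the risk threshold and the confidence levels, and let $\gamma$ be the probability margin by which a constraint may be over-tightened. For $\gamma$ below a constant multiple of $d^{-1/2}$, we prove the following. No sample quantile of fixed rank works, at any sample size. Deterministic monotone rules need order $d/\gamma^2$ samples, and the largest of $d$ batch quantiles attains this up to a logarithmic factor in $d$. A sample quantile whose rank is drawn independently for each constraint needs only order $\sqrt d/\gamma^2$ samples, up to a doubly logarithmic factor in $d$. Order $\sqrt d/\gamma^2$ is necessary for every rule that treats each constraint separately, with independent randomness, and never returns $+\infty$.**

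## I. Introduction

A separable chance constraint asks that $f_i(z)+g_i(\boldsymbol w)\le0$ hold with probability at least $\delta$. It is equivalent to the deterministic constraint in which $g_i(\boldsymbol w)$ is replaced by its $\delta$-quantile. Vinod and Di Cairano [1] replace this unknown quantile by a sample quantile of slightly higher level, so that the uncertainty in each constraint is reduced to one precomputed number. With $N$ constraints, a margin $\gamma$ in the level costs order $(\ln N)/\gamma^2$ samples. The factor $\ln N$ pays for getting all $N$ numbers right.

The solution of a convex program in $d$ variables, however, is fixed by at most $d$ constraints. We ask *whether a precomputed tightening can then be reliable for every $N$, and how many samples it needs.*

Earlier guarantees fall into three groups. *Constraint-wise* guarantees certify each constraint separately, through order statistics [1], [2] or support ranks [3], and add the failure probabilities. Their sample sizes grow with $N$.

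*Joint* guarantees come from the scenario approach [4], [5] and its versions with discarded samples [6]–[8]. For general convex programs their sample sizes are independent of $N$ and at least linear in $d$. They impose all constraints on one common set of retained samples, so an individual constraint may be tightened far beyond level $\delta$.

*Validation* methods [9] avoid the dependence on $d$ by solving several programs and testing the solutions on held-out data. They are not precomputed tightenings, and our lower bounds do not apply to them.

Our proofs borrow from adaptive data analysis. Suitable noise prevents overfitting [10] and allows $k$ adaptive queries to be answered from about $\sqrt k/\gamma^2$ samples [11]. The factor $\sqrt k$ is necessary [12], and so is $\sqrt k/\gamma^2$ for a restricted class of mechanisms [13]. The reweighting in our proof of Theorem 3 is in the spirit of [12]. In private top-$k$ selection, perturbing all inputs independently requires noise of order only about $\sqrt k$ [14], [15], and Lemma 4 is an analogue for convex programs. Deleting samples and perturbing degenerate programs are standard in scenario theory [4], [5]. Encodings of discrete decision rules by linear programs, related to Lemma 3, appear in [8].

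Our contribution is to determine the sample size needed for reliability at every $N$, up to a doubly logarithmic factor, for small margins and fixed risk and confidence levels. It grows as $\sqrt d$, and is attained by drawing the rank of each sample quantile at random. We also show that deterministic monotone rules must pay a factor $d$, and that the ordinary sample quantile cannot achieve a small margin at all.

## II. Preliminaries & Problem statement

We write $[n]=\{1,\dots,n\}$. The relative entropy between Bernoulli laws is $\mathrm{kl}(p\|q)$, and $\mu_p$ is the law of a random subset of $[M]$ that contains each element independently with probability $p$.

### A. Quantiles, bases, and disjoint occurrence

The quantile function of a real random variable $\boldsymbol x$ is $Q_{\boldsymbol x}(p)=\inf\{t:\mathbb P\{\boldsymbol x\le t\}\ge p\}$. The sample quantile $\hat Q(p)$ is the quantile of the empirical law.

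Let $\mathcal Z\subseteq\mathbb R^d$ be closed and convex, and let $f_0$ be convex with bounded sublevel sets on $\mathcal Z$. The *solution* of a convex program always means its minimizer of least norm. Consider finitely many convex constraints $h_a(z)\le0$, $a\in\mathcal A$, with a common feasible point in $\mathcal Z$. For $I\subseteq\mathcal A$, let $z(I)$ be the solution under the constraints in $I$.

**Lemma 1** (cf. [4])**.** *Every $I$ contains a set $B$, called a basis, with $|B|\le d$ and $z(B)=z(I)$.*

This is Helly's theorem, applied to the constraints in $I$ and the convex set of points of $\mathcal Z$ strictly preferred to $z(I)$. We often use the following consequence: if a program's constraints imply those in $B$ and are satisfied by $z(B)$, its solution is $z(B)$.

**Lemma 2** (van den Berg–Kesten [16], iterated)**.** *Let $\mathcal U$ be a family of subsets of $[M]$ that is closed under taking supersets. Let $\mathcal U^{(d)}$ consist of the sets that contain $d$ pairwise disjoint members of $\mathcal U$. Then $\mu_p(\mathcal U^{(d)})\le\mu_p(\mathcal U)^d$.*

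### B. Problem statement

Fix $\delta\in[1/2,1)$, put $\varepsilon=1-\delta$, and consider

$$\min_{z\in\mathcal Z} f_0(z)\quad\text{subject to}\quad \mathbb P\{f_i(z)+g_i(\boldsymbol w)\le0\}\ge\delta,\quad i\in[N].\tag{1}$$

**Assumption 1.** *The set $\mathcal Z$ is closed and convex. The functions $f_0,\dots,f_N$ are real-valued and convex, $f_0$ has bounded sublevel sets on $\mathcal Z$, and the $g_i$ are measurable. For every finite set of values of $w$, some $z\in\mathcal Z$ satisfies $f_i(z)+g_i(w)\le0$ for all $i$ and all those values.*

A *tightening rule* is a measurable map $T(x,\omega)\in[-\infty,\infty)$ of a vector $x\in\mathbb R^M$ and a random seed $\omega$. Given i.i.d. samples $w_1,\dots,w_M$ of $\boldsymbol w$ and independent seeds $\omega_1,\dots,\omega_N$, it produces the program

$$\min_{z\in\mathcal Z} f_0(z)\quad\text{subject to}\quad f_i(z)+T\big(g_i(w_1),\dots,g_i(w_M),\omega_i\big)\le0,\quad i\in[N].\tag{2}$$

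We exclude $+\infty$ so that a rule cannot gain safety by making every large program infeasible. A rule is *deterministic monotone* if it ignores $\omega$ and is nondecreasing in each coordinate of $x$.

Throughout, $\alpha,\beta\in(0,1/4]$ and $\gamma\in(0,\varepsilon)$. We impose two requirements.

- A rule is **safe** if the following holds for every $N$ and every problem (1) in at most $d$ variables that satisfies Assumption 1. With probability at most $\beta$, program (2) has a solution $\hat z$ that is infeasible for (1).
- A rule is **accurate** if $\mathbb P\{T>Q_{\boldsymbol x}(\delta+\gamma)\}\le\alpha$ whenever it is applied to $M$ i.i.d. samples of a real random variable $\boldsymbol x$, continuous or not.

**Problem 1.** *Given $d,\delta,\gamma,\alpha,\beta$, find the least $M$ for which some rule is both safe and accurate.*

## III. Tightening for any number of constraints

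We first show that a linear program can question a rule adaptively, once per variable, and deduce limits on deterministic rules. We then give a randomized rule that overcomes these limits, and a lower bound for all rules. Proofs are in the Appendix.

### A. Deterministic rules

An event $A$ in the sample space *fires* if $T$ is positive on $(\mathbb 1_A(w_1),\dots,\mathbb 1_A(w_M))$.

A *query tree* of depth $n$ is a finite rooted tree with all leaves at depth $n$, labeled as follows. An internal node $v$ carries a finite list of events $A_{v,1},A_{v,2},\dots$ and has children $v0,v1,v2,\dots$. A leaf $v$ carries one event $A_{v,1}$ of probability greater than $\varepsilon$. Each event has its own seed. A walk starts at the root and moves from $v$ to $vt$, where $A_{v,t}$ is the first event in the list that fires. If none fires, it moves to $v0$.

**Lemma 3.** *If $T$ is safe, then in every query tree of depth at most $d-1$, the event at the leaf reached by the walk fires with probability at least $1-\beta$.*

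Against the $r$-th largest sample, each step of the walk can locate $r$ samples. The leaf event can then avoid all of them.

**Proposition 1.** *If the rule that returns the $r$-th largest sample is safe, then $r\le M\varepsilon/((1-\beta)d)$. If it is also accurate, then*

$$\gamma>\varepsilon\Big(1-\frac1{(1-\beta)d}\Big).$$

*In particular, for $d\ge2$ and $\gamma\le\varepsilon/3$, no sample quantile is both safe and accurate, for any $M$.*

Batching removes this obstruction. Let $M_{\det}$ be the least $M$ for which a deterministic monotone rule is safe and accurate.

**Theorem 1.** *a) Let $\Delta\in(\delta,\delta+\gamma)$. Split $M=dm$ samples into $d$ equal batches, and let $T$ be the largest of the batch quantiles $\hat Q(\Delta)$. This rule is safe and accurate if*

$$m\ge\max\left\{\frac{\ln(d^2/\beta)}{\mathrm{kl}(\Delta\|\delta)},\ \frac{\ln(d/\alpha)}{\mathrm{kl}(\Delta\|\delta+\gamma)}\right\}.$$

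*b) We have $M_{\det}\ge\big((1-\beta)\,d\ln(1/\alpha)-\ln2\big)/\mathrm{kl}(\delta\|\delta+\gamma)$.*

*c) As $\alpha\to0$ with the other parameters fixed,*

$$M_{\det}=(1+o(1))\,\frac{d\,\ln(1/\alpha)}{\mathrm{kl}(\delta\|\delta+\gamma)}.$$

For fixed $\delta,\alpha,\beta$ and $\gamma\le\varepsilon/2$, parts a) and b) place $M_{\det}$ between constant multiples of $d/\gamma^2$ and $d\ln(2d)/\gamma^2$. In the limit of part c), the price of $d$ variables is exactly a factor $d$.

### B. Sample quantiles of random rank

Define

$$\ell=\ln\frac2\beta,\qquad \Lambda=\ln\frac{2d}\beta,\qquad \kappa=\Big\lceil\frac{16\ell}\gamma\Big\rceil,\qquad \lambda=\frac1\kappa\sqrt{\frac{\ell}{d+\ell}},$$

$$r=\lceil M(\varepsilon-\gamma/2)\rceil,\qquad c_k=\lambda\Lambda\,(1+\lambda)^{-\max(r-k,\,0)}.\tag{3}$$

Since $\Lambda\le2\sqrt{\ell(d+\ell)}$, we have $0<c_k\le\gamma/8$.

> **Algorithm 1: Random-rank tightening**
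>
> **Input:** Problem (1), parameters $\gamma,\beta$, samples $w_1,\dots,w_M$
>
> 1. For each $i\in[N]$, toss independent coins with success probabilities $c_1,\dots,c_M$. Let $R_i$ be the index of the first success.
> 2. Let $T_i$ be the $R_i$-th largest of $g_i(w_1),\dots,g_i(w_M)$. If no coin succeeds, set $R_i=\infty$ and $T_i=-\infty$.
> 3. Solve (2) with these tightenings.

**Theorem 2.** *The rule in Algorithm 1 is safe and accurate if*

$$M\ge\frac{136\sqrt{\ell(d+\ell)}}{\gamma^2}\,\ln\frac{4\Lambda}\alpha+\frac{4d}\gamma.\tag{4}$$

Deleting one sample changes every other rank by at most one, and hence every coin probability by a factor of at most $1+\lambda$. The next lemma shows that the effect on the solution is governed by $d\lambda^2$, however many coins there are. This is the source of the square root.

**Lemma 4.** *In the setting of Lemma 1, let $I$ and $I'$ contain each $a\in\mathcal A$ independently with probabilities $p_a$ and $p_a'$, respectively. Suppose that $0<p_a\le p_a'\le\min\{(1+\lambda)p_a,\,1/2\}$ and $1<\kappa\le1/\lambda$. Then, for every set $E$,*

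$$\mathbb P\{z(I')\in E\}\le e^{d\kappa\lambda^2}\,\mathbb P\{z(I)\in E\}^{1-1/\kappa}.$$

### C. A lower bound for all rules

**Theorem 3.** *Let $d\ge2$ and $\gamma\le\varepsilon/(800\sqrt d)$. Every safe and accurate rule has*

$$M\ge\sqrt{d-1}\,\Big(\frac{\varepsilon}{160\,\gamma}\Big)^2.$$

*This remains true if safety is required only for linear programs with fewer than $2^d$ chance constraints.*

The rule need not be monotone, symmetric in the samples, or based on ranks. In this range of $\gamma$ the first term of (4) dominates. For fixed $\delta,\alpha,\beta$, Theorems 2 and 3 therefore solve Problem 1 in this range up to a factor of order $\ln\ln(8d)$.

### D. Discussion

*1) What does accuracy imply about cost?* Fix $z'\in\mathcal Z$ that satisfies every constraint with probability at least $\delta+\gamma$. Let $N'$ be the number of constraints that $z'$ violates with positive probability. The rules in Theorems 1a) and 2 never exceed the largest sample, so almost surely only these $N'$ constraints can exclude $z'$ from (2). Hence, with probability at least $1-\beta-N'\alpha$, the solution is feasible for (1) and $f_0(\hat z)\le f_0(z')$.

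*2) Comparison with the union bound:* The guarantee in [1] covers every feasible point of the tightened program. Ours covers the solution of a program fixed before the samples and seeds are drawn. For moderate $N$, the sample size in [1] is the smaller one. For fixed $\beta$, ours is smaller once $\ln N$ is large compared with $\sqrt d\,\ln(\Lambda/\alpha)+d\gamma$.

*3) Can convexity be dropped?* It cannot, even with one variable. Take $\mathcal Z=[N+1]$, $f_0(z)=z$, $f_i(z)=-C|z-i|$, and independent Bernoulli variables $g_i(\boldsymbol w)$ with a common mean in $(\varepsilon,1)$. An accurate rule is nonpositive with positive probability on some binary vector. Choose $N$ large, and then $C$ large. With probability close to one, the solution is the first $i$ whose tightening is nonpositive, and it violates chance constraint $i$.

## IV. Application: capacity design with cut constraints

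Consider a connected network of bounded degree with $n$ nodes and $d=\Theta(n)$ edges. We choose edge capacities $z\ge0$ at positive linear cost. For every nonempty proper set $S$ of nodes, the capacity across its boundary $\partial S$ must cover its random net demand:

$$\mathbb P\Big\{\sum_{v\in S}\boldsymbol w_v-\sum_{e\in\partial S}z_e\le0\Big\}\ge\delta .$$

Assumption 1 holds, and $N=2^n-2$. Fix $\beta$ and let $\gamma\le d^{-1/2}$. The prescription in [1] uses order $n/\gamma^2$ samples. With $1/\alpha$ polynomial in $n$, Theorem 2 uses $O(\sqrt n\,\ln n/\gamma^2)$. The cost bound of Section III-D then applies to any comparison design with only polynomially many cuts at risk. This comparison concerns sample size only, since both programs have exponentially many constraints.

## V. Conclusion and Future Work

Under Assumption 1, precomputed tightenings can be made reliable for any number of constraints. For small margins and fixed risk and confidence levels, the sample size grows as $d$ for deterministic monotone rules and as $\sqrt d$ for randomized rules, up to the logarithmic factors stated above. We have not optimized the constants or the dependence on $\delta$. We do not know whether the term $d/\gamma$ or the factor $\ln\Lambda$ in (4) is necessary.

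## Appendix

### 1) Proof of Lemma 3

Let the tree have depth $n\le d-1$, and let $T_{v,t}$ be the value of the rule for $A_{v,t}$. Fix $\xi>0$. There are finitely many events, so we can choose $0<\tau<\bar\tau$ such that, with probability at least $1-\xi$, every positive $T_{v,t}$ lies in $[\tau,\bar\tau]$.

Put $\rho_t=\bar\tau^{-1}(\tau/(2\bar\tau))^{t-1}$, $J_t=\rho_t[\tau,\bar\tau]$ for $t\ge1$, and $J_0=\{0\}$. These are disjoint subsets of $[0,1]$, with $J_1>J_2>\dots>J_0$. Choose affine functions $L_t:\mathbb R\to\mathbb R$ with slopes at most $-1$ such that

$$L_t\ge L_{t'}+1\quad\text{on }J_t\text{ for all }t'\ne t.$$

To obtain them, take the pieces of a decreasing convex piecewise affine function with one kink in each gap between the $J_t$, and multiply by a large constant.

*The program.* Let $z\in\mathbb R^{n+1}$. Define affine functions by $a_{\rm root}=0$ and $a_{vt}(z)=L_t(z_{k+1}-a_v(z))$, where $k$ is the depth of $v$. Thus $a_v$ depends only on $z_1,\dots,z_k$. Let $\mathcal Z$ be defined by the inequalities $z_{k+1}\ge a_v(z)$. For each event $A_{v,t}$, impose a chance constraint on

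$$\frac{a_v(z)-z_{k+1}}{\rho_t}+\mathbb 1_{A_{v,t}}(\boldsymbol w)\le0 .$$

With $y_v=\max\{0,\max_t\rho_tT_{v,t}\}$, the feasible set of (2) is given by

$$z_{k+1}\ge h_k(z_1,\dots,z_k):=\max_{v\text{ at depth }k}\big(a_v(z)+y_v\big),\qquad 0\le k\le n.$$

Let $\hat z$ satisfy all these inequalities with equality. For a feasible $z$, let $s_k\ge0$ be the slack in the inequality for $z_k$. The $h_k$ have a Lipschitz constant independent of the data, so $|z_k-\hat z_k-s_k|\le C\sum_{l<k}s_l$ for a constant $C$ independent of the data. Take $f_0(z)=\sum_k\zeta^kz_k$ with $\zeta>0$ small. Then

$$f_0(z)-f_0(\hat z)\ge\tfrac12\sum_k\zeta^ks_k ,$$

so $\hat z$ is the unique minimizer. The same estimates with all $y_v=0$ give bounded sublevel sets on $\mathcal Z$. Hence Assumption 1 holds.

*The solution follows the walk.* Suppose every positive $T_{v,t}$ lies in $[\tau,\bar\tau]$. We claim that the visited node $v$ at depth $k$ satisfies $a_v(\hat z)\ge a_{v'}(\hat z)+1$ for all other nodes $v'$ at that depth. This is vacuous at the root.

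Assume it at depth $k$. All $y_{v'}$ lie in $[0,1]$, so $\hat z_{k+1}=a_v(\hat z)+y_v$. Also $y_v\in J_t$, where $vt$ is the next visited node. Hence $a_{vt}(\hat z)=L_t(y_v)\ge a_{vt'}(\hat z)+1$ for $t'\ne t$. For $v'\ne v$ and any $t'$,

$$a_{v't'}(\hat z)\le L_{t'}(y_v+1)\le L_t(y_v)-1 .$$

This proves the claim.

If the event at the visited leaf $v$ does not fire, then $\hat z_{n+1}=a_v(\hat z)$. The leaf's inequality then fails on $A_{v,1}$, which has probability greater than $\varepsilon$. By safety, the leaf event fails to fire with probability at most $\beta+\xi$. Let $\xi\to0$. ∎

### 2) Proofs of Proposition 1 and Theorem 1

Let $T$ be deterministic monotone and safe, and put $\mathcal U=\{S\subseteq[M]:T(\mathbb 1_S)>0\}$. We first show that

$$\mu_\varepsilon(\mathcal U^{(d)})\ge1-\beta.\tag{5}$$

Let $\boldsymbol w$ be uniform on $[n]$, with $n$ large, and let $D=[\lfloor\varepsilon n\rfloor+dM]$. Each node has a current set, equal to $D$ at the root. An internal node lists all subsets of its current set with at most $M$ elements. The child $vt$ removes the $t$-th subset from the current set, and $v0$ removes nothing. The leaves are at depth $d-1$ and carry their current sets, which have more than $\varepsilon n$ elements.

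Suppose the visited leaf's event fires. The sample values in it form a set that also fires and appears in every list along the walk. So some set fired at each step. The $d-1$ removed sets and the leaf event are disjoint subsets of $D$, and therefore $\{j:w_j\in D\}\in\mathcal U^{(d)}$. Lemma 3 gives $\mu_{|D|/n}(\mathcal U^{(d)})\ge1-\beta$. Letting $n\to\infty$ proves (5).

A Bernoulli variable with mean at most $\varepsilon-\gamma$ has $(\delta+\gamma)$-quantile zero. Thus accuracy gives

$$\mu_{\varepsilon-\gamma}(\mathcal U)\le\alpha.\tag{6}$$

*Proposition 1.* Here $\mathcal U^{(d)}=\{S:|S|\ge dr\}$, so (5) and Markov's inequality give the bound on $r$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence (6) forces $r>M(\varepsilon-\gamma)$, which gives the bound on $\gamma$.

*Theorem 1a).* By Chernoff's bound, a batch quantile exceeds $Q(\delta+\gamma)$ with probability at most $e^{-m\,\mathrm{kl}(\Delta\|\delta+\gamma)}\le\alpha/d$. This proves accuracy. Likewise, a batch quantile is below $Q(\delta)$ with probability at most $e^{-m\,\mathrm{kl}(\Delta\|\delta)}\le\beta/d^2$.

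Write (2) with one constraint for each $i$ and each batch. Add the *exact* constraints $f_i(z)+Q_{g_i(\boldsymbol w)}(\delta)\le0$. The enlarged program is feasible by Assumption 1, and its solution $\tilde z$ is feasible for (1).

For each batch $b$, choose by a fixed convention a basis $B_b$ of the enlarged program with batch $b$ omitted. It is independent of batch $b$. So, with probability at least $1-\beta$, for every $b$ each exact constraint in $B_b$ is implied by the corresponding constraint of batch $b$. Assume this, and take a basis of the enlarged program.

If this basis contains no exact constraint, then $\hat z=\tilde z$. Otherwise it contains at most $d-1$ batch constraints and misses some batch $b$, so $z(B_b)=\tilde z$. The constraints of (2) imply those in $B_b$, and again $\hat z=\tilde z$.

*Theorem 1b).* Lemma 2 and (6) give $\mu_{\varepsilon-\gamma}(\mathcal U^{(d)})\le\alpha^d$. By (5) and the data processing inequality,

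$$M\,\mathrm{kl}(\delta\|\delta+\gamma)\ge\mathrm{kl}\big(\mu_\varepsilon(\mathcal U^{(d)})\,\big\|\,\mu_{\varepsilon-\gamma}(\mathcal U^{(d)})\big)\ge(1-\beta)d\ln(1/\alpha)-\ln2 .$$

*Theorem 1c).* For the upper bound, use a), let $\alpha\to0$, and then let $\Delta\downarrow\delta$. For the lower bound, b) shows that $M_{\det}\to\infty$. By the Chernoff–Stein lemma [17, Sec. 11.8], every event of $\mu_\varepsilon$-probability at least $1-\beta$ has $\mu_{\varepsilon-\gamma}$-probability at least $\exp(-M\,\mathrm{kl}(\delta\|\delta+\gamma)-o(M))$. Apply this to $\mathcal U^{(d)}$. ∎

### 3) Proof of Lemma 4

*Removing degeneracy.* Replace $f_0$ by $f_0+\rho\|z\|^2$, and relax each constraint to $h_a(z)\le u_a$, where $\rho,u_a>0$. As $u\to0$ and then $\rho\to0$, the perturbed solution for each $I$ tends to $z(I)$. There are finitely many $I$, so for suitably small perturbations $z(I)$ is the point of $\{z(J):J\subseteq\mathcal A\}$ nearest to the perturbed solution. It therefore suffices to prove the lemma for the perturbed program, whose solutions we now denote by $z(I)$.

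If $a\notin I$, then $z(I)$ does not depend on $u_a$. By Fubini's theorem we may choose $u$ so that $h_a(z(I))\ne u_a$ whenever $a\notin I$.

For a possible solution $y$, let $B(y)=\{a:h_a(y)=u_a\}$ and $V(y)=\{a:h_a(y)>u_a\}$. Every $I$ with $z(I)=y$ contains $B(y)$. Applying this to a basis gives $|B(y)|\le d$. Removing slack constraints does not change the minimizer of a strictly convex program, so $z(B(y))=y$. Consequently, $z(I)=y$ exactly when $I$ contains $B(y)$ and avoids $V(y)$. The law of $z(I)$ is thus

$$P(y)=\prod_{a\in B(y)}p_a\prod_{a\in V(y)}(1-p_a).\tag{7}$$

The same formula holds for any inclusion probabilities.

*Comparing the laws.* Define $\tilde p_a\in(0,1)$ by $1-\tilde p_a=(1-p_a')^\kappa(1-p_a)^{1-\kappa}$. Drop the index $a$, and put

$$\tau=\kappa(p'/p-1)\le\kappa\lambda\le1,\qquad x=\frac{p'-p}{1-p}\le\frac\tau\kappa .$$

Then $1-\tilde p=(1-p)(1-x)^\kappa\le(1-p)(1-\kappa x+\kappa^2x^2/2)$. It follows that

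$$\tilde p\ge p(1+\tau-\tau^2/2)\ge p\,e^{\tau-\tau^2},\qquad (p')^\kappa p^{1-\kappa}\le p\,e^\tau\le e^{\kappa^2\lambda^2}\tilde p .$$

Let $P'$ and $\tilde P$ be the laws (7) for $p'$ and $\tilde p$. Since $|B(y)|\le d$,

$$\sum_yP'(y)^\kappa P(y)^{1-\kappa}\le e^{d\kappa^2\lambda^2}\sum_y\tilde P(y)=e^{d\kappa^2\lambda^2}.$$

Hölder's inequality gives $P'(E)\le e^{d\kappa\lambda^2}P(E)^{1-1/\kappa}$. ∎

### 4) Proof of Theorem 2

We have $\kappa\le1/\lambda\le17\sqrt{\ell(d+\ell)}/\gamma$. So (4) implies

$$\frac{M\gamma}4\ge\frac2\lambda\ln\frac{4\Lambda}\alpha+d\ge\frac4\lambda+d .\tag{8}$$

Put $s=r+\lceil1/\lambda\rceil$. By (8),

$$s+d\le m(\varepsilon-\gamma/4)\qquad\text{for }M-\kappa\le m\le M.\tag{9}$$

*Accuracy.* Let $X$ count the samples above $Q(\delta+\gamma)$. The rule exceeds this quantile only if its rank $R$ is at most $X$. Hoeffding's inequality gives $\mathbb P\{X\ge M(\varepsilon-3\gamma/4)\}\le e^{-M\gamma^2/8}\le\alpha/2$. Otherwise $r-X\ge M\gamma/4$, and by (8),

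$$\mathbb P\{R\le X\mid X\}\le\sum_{k\le X}c_k\le2\Lambda e^{-\lambda M\gamma/8}\le\alpha/2 .$$

*The solution has few sample violations.* We have $\mathbb P\{R_i>s\}\le(1-\lambda\Lambda)^{1/\lambda}\le\beta/(2d)$. Let $R_i'=R_i$ if $R_i\le s$. Otherwise, draw $R_i'$ independently from the law of $R_i$ conditioned on $R_i\le s$. The samples and the vector $R'$ are jointly independent of the indicators $\mathbb 1\{R_i>s\}$.

Let $z'$ be the solution with ranks $R'$, and choose a basis for it using only the samples and $R'$. With probability at least $1-\beta/2$, every $i$ in this basis has $R_i=R_i'$. Since $R'\le R$, we then have $\hat z=z'$. Thus, with probability at least $1-\beta/2$, each constraint is violated at $\hat z$ by fewer than $s$ samples.

*Deleting one sample.* Let $\mathcal X$ be the set of points of $\mathcal Z$ that are infeasible for (1). For $z\in\mathcal X$, take the first violated chance constraint $i$, and put $H(z)=\{w:f_i(z)+g_i(w)>0\}$. This event has probability greater than $\varepsilon$.

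Let $Y_m$ be the solution obtained from $m$ samples, keeping the same numbers $c_k$. Define

$$q_m=\mathbb P\{Y_m\in\mathcal X,\text{ and fewer than }s\text{ of the }m\text{ samples lie in }H(Y_m)\}.$$

By the previous step, it remains to prove $q_M\le\beta/2$.

For each $i$, rank the samples by decreasing $g_i(w_j)$, breaking ties by index. The algorithm is equivalent to retaining each inequality $f_i(z)+g_i(w_j)\le0$ independently with probability $c_k$, where $k$ is the rank of sample $j$ for constraint $i$. Let $Y^{(j)}$ be the solution after deleting all inequalities from sample $j$, with the other coins unchanged. Put

$$E_j=\{z\in\mathcal X:\ w_j\notin H(z),\text{ and fewer than }s\text{ other samples lie in }H(z)\}.$$

A basis for $Y_m$ involves at most $d$ samples, and $Y^{(j)}=Y_m$ for every other $j$. On the event defining $q_m$, at least $m-d-s$ indices therefore satisfy $Y^{(j)}\in E_j$. By (9), for $M-\kappa<m\le M$,

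$$(\delta+\gamma/4)\,q_m\le\frac1m\sum_j\mathbb P\{Y^{(j)}\in E_j\}.\tag{10}$$

Now let $\bar Y^{(j)}$ be the solution from a fresh run on the samples other than $w_j$, with ranks recomputed. It is independent of $w_j$, so $\mathbb P\{\bar Y^{(j)}\in E_j\}\le\delta q_{m-1}$.

Given the samples, $Y^{(j)}$ and $\bar Y^{(j)}$ arise from the same family of inequalities. Their retention probabilities have ratios in $[1,1+\lambda]$. Apply Lemma 4 conditionally on the samples, and then Jensen's inequality. With (10), this yields

$$(\delta+\gamma/4)\,q_m\le e^{d\kappa\lambda^2}(\delta q_{m-1})^{1-1/\kappa}.$$

We have $\delta/(\delta+\gamma/4)\le e^{-\gamma/4}\le e^{-4\ell/\kappa}$, $\delta^{-1/\kappa}\le e^{\ell/\kappa}$, and $d\kappa\lambda^2\le\ell/\kappa$. Hence

$$q_m\le e^{-2\ell/\kappa}\,q_{m-1}^{1-1/\kappa}.$$

Iterating $\kappa$ times from $q_{M-\kappa}\le1$ gives

$$q_M\le\exp\!\big(-2\ell\,[1-(1-1/\kappa)^\kappa]\big)\le e^{-\ell}=\beta/2 .\qquad∎$$

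### 5) Proof of Theorem 3

Set

$$n=d-1,\quad K=\frac\varepsilon{8\gamma}\ge100\sqrt n,\quad \eta=\frac1{3\sqrt n},\quad \nu=\frac1{K\sqrt n},\quad p=\varepsilon+\frac\gamma{10}.$$

We build a query tree along which a smoothed firing probability decreases. Safety keeps its gradient large, and this forces $M$ to be large.

*Smoothing the rule.* For $\theta\in[0,1]^M$, let $F(\theta)$ be the probability that $T>0$ on independent Bernoulli inputs with means $\theta_j$. Let $u$ have density $Ku^{K-1}$ on $[0,1]$, and put $\Psi(\theta)=\mathbb E\,F(u\theta)$. Both functions are multilinear with values in $[0,1]$. Integration by parts gives

$$\sum_j\theta_j\,\partial_j\Psi(\theta)=K\big(F(\theta)-\Psi(\theta)\big).\tag{11}$$

Write $\sigma_j=\theta_j(1-\theta_j)$, and let $\partial_S$ denote the mixed derivative in the coordinates of $S$. For a multilinear $\varphi$ with values in $[0,1]$, expanding its variance under these Bernoulli inputs gives

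$$\sum_{S\ne\emptyset}(\partial_S\varphi(\theta))^2\prod_{j\in S}\sigma_j\le\frac14 .\tag{12}$$

By (12) for $F$ at $u\theta$, the vector with entries $u\theta_j(\partial_jF)(u\theta)$ has norm at most $1/(2\sqrt{1-u})$. The density of $u$ is at most $K$, so this bound has mean at most $K\int_0^{1/K}dt/(2\sqrt t)=\sqrt K$. Therefore

$$\sum_j\theta_j^2(\partial_j\Psi(\theta))^2\le K.\tag{13}$$

Accuracy gives $F(q\mathbf 1)\le\alpha$ for $q\le\varepsilon-\gamma$. Hence

$$\Psi(p\mathbf 1)\le\alpha+\mathbb P\{up>\varepsilon-\gamma\}\le\tfrac14+\tfrac{1.1}8<0.39 .\tag{14}$$

*The query tree.* Let $\boldsymbol w=(U_0,V_0,\dots,U_n,V_n)$ have independent uniform coordinates on $[0,1]$. Draw independent copies $u_0,\dots,u_{n-1}$ of $u$. Each node $v$ at depth $k$ has a function $\theta_v(w)\in(0,1)$ of $U_0,\dots,U_{k-1}$, with $\theta_{\rm root}=p$. Put $x_v=\mathbb 1\{U_k\le\theta_v\}$. An internal node carries the single event $\{x_v=1,\ V_k\le u_k\}$, and its children have

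$$\theta_{v0}=\theta_v,\qquad \theta_{v1}=\theta_v-\eta\,\theta_v(1-\theta_v)(x_v-\theta_v).$$

By induction, $\mathbb E\,\theta_v(\boldsymbol w)=p$ for every fixed $v$.

Let $\theta^k=(\theta_v(w_j))_{j\in[M]}$, where $v$ is the node visited at depth $k$. Cut the tree at any depth $k\le n$, and give its leaves the events $\{x_v=1\}$, which have probability $p>\varepsilon$. The resulting tree carries fewer than $2^d$ events. Apply Lemma 3 for each value of $u_0,\dots,u_{n-1}$ and average. This gives

$$\mathbb E\,F(\theta^k)\ge3/4 .\tag{15}$$

*Decrease of $\Psi$.* Condition on all the randomness at depths less than $k$, and write $\theta=\theta^k$. The variables $x_j=x_v(w_j)$ are independent Bernoulli variables with means $\theta_j$. The indicator $b$ that the current event fires satisfies $\mathbb E[b\mid x]=\Psi(x)$. Consequently,

$$\mathbb E\Big[b\prod_{j\in S}(x_j-\theta_j)\Big]=\partial_S\Psi(\theta)\prod_{j\in S}\sigma_j .\tag{16}$$

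We have $\theta_j^{k+1}=\theta_j-\eta b\sigma_j(x_j-\theta_j)$. Put $W_k=\sum_j\sigma_j^2(\partial_j\Psi(\theta))^2$. The multilinear expansion of $\Psi$, followed by (16) and (12), gives the conditional estimate

$$\mathbb E\,\Psi(\theta^{k+1})-\Psi(\theta)=\sum_{S\ne\emptyset}(-\eta)^{|S|}(\partial_S\Psi(\theta))^2\prod_{j\in S}\sigma_j^2\le-\eta W_k+\frac{\eta^2}{64}.$$

Sum over the depths, and use (14), $\Psi\ge0$ and $n\eta^2=1/9$. Unconditionally,

$$\mathbb E\,\Psi(\theta^k)\le0.4\quad(k\le n),\qquad \sum_{k<n}\mathbb E\,W_k\le1.2\sqrt n .\tag{17}$$

*Coordinates near one.* Let $\chi(t)=1/(t^2+\nu)$ and $G_k=\sum_j\chi(1-\theta_j^k)$. Then $G_0\le5M$. In one step, $t=1-\theta_j$ becomes $t(1+y)$, where $y=\eta b\theta_j(x_j-\theta_j)$. Under the same conditioning as above,

$$|y|\le\tfrac13,\qquad |\mathbb E\,y|\le\eta\sigma_j|\partial_j\Psi|,\qquad \mathbb E\,y^2\le\eta^2/8 .$$

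We have $\chi''\le6\chi^2$ and $t^2\chi(t)\le1$, and $\chi\le4\chi(t)$ between $t$ and $t(1+y)$. Taylor's theorem gives

$$\chi(t(1+y))\le\chi(t)-2t^2\chi(t)^2\,y+48\chi(t)\,y^2 .$$

Take expectations, and use $2\eta\sigma_j|\partial_j\Psi|\le\eta^2+\sigma_j^2(\partial_j\Psi)^2$ and $\chi\le1/\nu$. Summing over $j$ gives $\mathbb E\,G_{k+1}\le(1+7\eta^2)\,\mathbb E\,G_k+\mathbb E\,W_k/\nu$. By (17) and $e^{7/9}<2.2$,

$$\mathbb E\,G_k\le2.2\,(5M+1.2Kn)\qquad(k\le n).\tag{18}$$

*Conclusion.* By (17), some $k<n$ has $\mathbb E\,W_k\le1.2/\sqrt n$. By (11), the Cauchy–Schwarz inequality, and (13),

$$K\big(F(\theta^k)-\Psi(\theta^k)\big)\le\sqrt{G_k\,(W_k+\nu K)} .$$

Take expectations and apply Cauchy–Schwarz again. With (15), (17) and (18), we obtain

$$(0.35K)^2\le2.2\,(5M+1.2Kn)\cdot\frac{2.2}{\sqrt n}.$$

Thus $5M+1.2Kn\ge0.025K^2\sqrt n$. Since $K\ge100\sqrt n$, we have $1.2Kn\le0.012K^2\sqrt n$. Hence $M\ge K^2\sqrt n/400$, which is the stated bound. ∎
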